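\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Short Proof of the Representation Theorem for\\Group Fairness in Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
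\maketitle

\begin{abstract}
We give a short proof of the representation theorem of Xian and Zhao: when ties have probability zero, the Bayes optimal fair classifier is a linear post-processing of the pointwise risk and the group membership probabilities, with weights given by a dual linear program. The proof covers the full statement, including multiclass and attribute-blind problems, overlapping groups, and exact fairness. A step borrowed from a classical proof of the minimax theorem yields a single inequality, from which fairness and optimality both follow by substitution. Its only analytic input is Fatou's lemma. It does not use strong duality, complementary slackness, derivatives, or the existence of an optimal classifier.
\end{abstract}

\section{Introduction}\label{sec:intro}

Group fairness criteria, such as statistical parity (SP), equal opportunity (EOpp), and equalized odds (EO; \citealp{hardt}), ask a classifier to predict a class at nearly the same rate on different groups. Post-processing enforces them by adjusting the outputs of a model trained without constraints. To know that this loses nothing, one needs a representation theorem, which says that the best fair classifier is itself such an adjustment of the Bayes optimal scores.

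\citet{xz} give a theorem of this kind that covers all three criteria, any finite number of classes and groups, and both the attribute-aware and attribute-blind settings. It is the basis of their LinearPost algorithm. Their proof starts from an optimal randomized classifier and identifies it through the duality theory of an infinite-dimensional linear program. Proofs of related results start instead from the dual objective, which they differentiate and analyze through its optimality conditions.

In this paper, we verify directly that the proposed classifier is fair and optimal, by comparing it with the classifiers given by nearby weights. Section~\ref{sec:summary} sets up the problem and summarizes the argument, and Section~\ref{sec:related} compares it with earlier proofs. The theorem is stated in Section~\ref{sec:main} and proved in Section~\ref{sec:derivation}. Section~\ref{sec:noise} then recovers strong duality as a consequence.

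\subsection{Preliminaries and Main Results}\label{sec:summary}

We use the setting of \citet{xz}. The input $X$ takes values in a measurable space $\calX$, the set of classes $\calY$ is finite, and $Z\in\{0,1\}^K$ records membership in $K$ possibly overlapping groups. Write
\[
  p_k=\Pr(Z_k=1)>0,\qquad g(x,k)=\Pr(Z_k=1\mid X=x)\in[0,1].
\]
A classifier $f:\calX\to\calY$ may use a random seed independent of $(X,Z)$. Its risk is $R(f)=\E[r(X,f(X))]\in(-\infty,\infty]$, where the \emph{pointwise risk} $r:\calX\times\calY\to\RR$ is measurable and $\min_y r(X,y)$ is integrable.\footnote{Xian and Zhao take $r\geq0$. Integrability is then implicit in their theorem: without it, the feasible points $\phi=\min(M,\min_y r)$, $\eta=0$ with $M\to\infty$ show that the Dual LP of Section~\ref{sec:derivation} is unbounded.}

\begin{definition}[Group Fairness]\label{def:fair}
Fix a tolerance $\alpha\in[0,1]$ and constraints $(y_c,\calI_c)$, $c\in[C]$, each consisting of a class $y_c\in\calY$ and a nonempty set of groups $\calI_c\subseteq[K]$. The \emph{rates} of a classifier $f$ are
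\begin{equation}\label{eq:rates}
  u_{c,k}(f)=\Pr(f(X)=y_c\mid Z_k=1)=\E\left[\frac{g(X,k)}{p_k}\,\one[f(X)=y_c]\right],
\end{equation}
where the second equality follows by conditioning on $X$ and the seed. We call $f$ \emph{fair} if $u_{c,k}(f)-u_{c,k'}(f)\leq\alpha$ for all $c\in[C]$ and $k,k'\in\calI_c$.
\end{definition}

\begin{remark}
For a sensitive attribute $A$ and label $Y$, the groups $\{A=a\}$ give SP, and the groups $\{A=a,Y=y\}$ give EOpp and EO. The attribute-aware setting is the case where $A$ is a function of $X$.
\end{remark}

\paragraph{Main Results.}
We reprove the representation theorem (Theorem~\ref{thm:main}). Let $L$ be the Lagrangian, $\psi$ a dual maximizer, and $h$ the classifier built from $\psi$. The proof rests on the inequality
\[
  L(h,\eta)\leq L(h,\psi)\qquad\text{for every multiplier }\eta.
\]
To obtain it, we move $\psi$ slightly toward $\eta$. The resulting classifier satisfies the same upper bound by concavity, and it converges pointwise to $h$ wherever there is no tie. A large $\eta$ supported on two groups then shows that $h$ is fair, and $\eta=0$ shows that it is optimal.

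The original statement takes the dual maximizer as given. For completeness, we also show that one always exists, even for $\alpha=0$ (Proposition~\ref{prop:exist}). The proof of the theorem does not use this.

\subsection{Related Work}\label{sec:related}

The theorem, the linear program, and the uniqueness assumption are due to \citet{xz}. Our contribution is the proof. Like earlier proofs, it uses the fact that the Lagrangian can be minimized one input at a time. The difference lies in showing that this minimizer solves the constrained problem.

\paragraph{Strong Duality.}
\citet{xz} take a primal minimizer, invoke strong duality, and apply complementary slackness. Their assumption excludes finite input spaces (Remark~\ref{rem:finite}), so primal attainment and strong duality do not follow directly from finite linear programming. They need a further argument, such as weak-$*$ compactness together with a minimax theorem. Our proof uses neither fact and yields both. \citet[Theorem~4.2]{zhang} also establish a zero duality gap, to characterize multiclass fair classifiers at positive tolerance; their result allows ties.

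\paragraph{First-Order Conditions.}
The closest proof in the fairness literature is that of \citet[Theorem~2.3 and Proposition~2.4]{denis}, for attribute-aware SP with two groups, which \citet{singer} extend to allow ties. It also starts from a dual optimum. That route computes the subdifferential of an expected maximum, reduces it to a gradient when there are no ties, writes the Karush--Kuhn--Tucker conditions, and derives feasibility and complementary slackness according to which multipliers vanish. Here these steps are replaced by the chain~\eqref{eq:chain}, one limit, and two substitutions, and we never determine which constraints are active. \citet{cht} apply first-order conditions to a smoothed problem with general linear constraints.

\paragraph{Other Characterizations.}
\citet{chen} and \citet{zeng} characterize optimal fair binary classifiers, the latter through the Neyman--Pearson lemma. \citet{cs} prove a multiclass form of that lemma under an interior-point condition on the constraint levels.

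\paragraph{Minimax Arguments.}
The chain~\eqref{eq:chain} is classical. It comes from the proof of the minimax theorem for strictly convex payoffs; see \citet{karlin} and \citet[Chapter~VI]{et}. There, strict convexity makes the best response unique, and compactness makes nearby best responses converge to it. Our observation is that the argument works for fair classification with neither hypothesis, because a best response is a pointwise choice among finitely many classes. The last two inequalities in~\eqref{eq:opt} are the usual weak duality bound.

\section{Optimal Fair Classifier from a Dual Maximizer}\label{sec:main}

The fair classification problem is
\begin{equation}\label{eq:problem}
  \min_f R(f)\quad\text{subject to}\quad f\text{ is fair},
\end{equation}
where $f$ ranges over all randomized classifiers. The theorem below refers to the Dual LP and to Assumption~\ref{ass:unique} (ties have probability zero), both written out in Section~\ref{sec:derivation}.

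\begin{theorem}[Representation; \citealp{xz}]\label{thm:main}
Let $(\phi,\psi)$ be any maximizer of the Dual LP. If Assumption~\ref{ass:unique} holds, then problem~\eqref{eq:problem} is solved by
\[
  h(x)=\argmin_{y\in\calY}\Bigg(r(x,y)+\sum_{k\in[K]}g(x,k)w(y,k)\Bigg),\qquad
  w(y,k)=-\sum_{c\in[C]}\one[y_c=y,\,k\in\calI_c]\,\frac{\psi_{c,k}}{p_k},
\]
with ties going to the smallest class index.
\end{theorem}

The next statement supplies the maximizer and needs no assumption on ties. It is proved in Appendix~\ref{sec:omitted}.

\begin{proposition}[Existence]\label{prop:exist}
The Dual LP has a maximizer for every $\alpha\in[0,1]$.
\end{proposition}

\subsection{Verifying Fairness and Optimality}\label{sec:derivation}

Let $\Psi$ be the vector space of multipliers $\eta=(\eta_{c,k})_{c\in[C],\,k\in\calI_c}$ such that $\sum_{k\in\calI_c}\eta_{c,k}=0$ for every $c$. For $\eta\in\Psi$, define
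\[
  r_\eta(x,y)=r(x,y)-\sum_{c:y_c=y}\ \sum_{k\in\calI_c}\frac{g(x,k)}{p_k}\,\eta_{c,k},
  \qquad
  h_\eta(x)=\argmin_{y\in\calY}r_\eta(x,y),
\]
with the same tie-breaking rule, so that $h=h_\psi$. Since $r_\eta-r$ is bounded, $\min_y r_\eta(X,y)$ is integrable and $R(h_\eta)$ is finite. In this notation, the program of \citet{xz} reads
\[
  \text{Dual LP:}\qquad
  \max_{\phi\text{ integrable},\ \eta\in\Psi}\ \E[\phi(X)]-\frac\alpha2\|\eta\|_1
  \quad\text{subject to}\quad \phi(x)\leq r_\eta(x,y)\quad\forall x,y.
\]

\begin{assumption}[Uniqueness of Best Class]\label{ass:unique}
For every $w$, the function $y\mapsto r(X,y)+\sum_k g(X,k)w(y,k)$ almost surely has exactly one minimizer.
\end{assumption}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the Lagrangian, whose two forms agree by~\eqref{eq:rates}:
\[
  L(f,\eta)=\E[r_\eta(X,f(X))]-\frac\alpha2\|\eta\|_1
  =R(f)-\sum_{c,k}\Big(\eta_{c,k}\,u_{c,k}(f)+\frac\alpha2|\eta_{c,k}|\Big).
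\]
It is concave in $\eta$, and it is minimized over $f$ by $h_\eta$. For each $\eta$, the best $\phi$ in the Dual LP is $\min_y r_\eta(\cdot,y)$. Hence $\psi$ maximizes $D(\eta):=L(h_\eta,\eta)=\min_f L(f,\eta)$ over $\Psi$.

Fix $\eta\in\Psi$. For $t\in(0,1)$, put $\psi_t=(1-t)\psi+t\eta$ and $h_t=h_{\psi_t}$. Then
\begin{equation}\label{eq:chain}
  D(\psi)\geq L(h_t,\psi_t)\geq(1-t)L(h_t,\psi)+tL(h_t,\eta)\geq(1-t)D(\psi)+tL(h_t,\eta),
\end{equation}
so $L(h_t,\eta)\leq D(\psi)$. For almost every $x$, the class $h(x)$ strictly beats the finitely many others under $r_\psi$, and thus $h_t(x)=h(x)$ for all small $t$. Fatou's lemma along $t=1/n$, with integrable lower bound $\min_y r_\eta(X,y)$, gives
\begin{equation}\label{eq:key}
  L(h,\eta)\leq D(\psi)\qquad\text{for every }\eta\in\Psi.
\end{equation}

\emph{Fairness.} Given distinct $k,k'\in\calI_c$, take $\eta_{c,k}=-s$, $\eta_{c,k'}=s$, and all other entries zero. Then~\eqref{eq:key} reads
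\[
  R(h)+s\big(u_{c,k}(h)-u_{c,k'}(h)-\alpha\big)\leq D(\psi).
\]
This holds for every $s>0$, so $u_{c,k}(h)-u_{c,k'}(h)\leq\alpha$.

\emph{Optimality.} Let $f$ be fair, and let $q_c$ be the midpoint of the largest and smallest of its rates $u_{c,k}(f)$, $k\in\calI_c$, so that $|u_{c,k}(f)-q_c|\leq\alpha/2$. Taking $\eta=0$ in~\eqref{eq:key} and using $\sum_k\psi_{c,k}=0$, we get
\begin{equation}\label{eq:opt}
  R(h)\leq D(\psi)\leq L(f,\psi)
  =R(f)-\sum_{c,k}\Big(\psi_{c,k}\big(u_{c,k}(f)-q_c\big)+\frac\alpha2|\psi_{c,k}|\Big)\leq R(f).
\end{equation}
Therefore $h$ solves~\eqref{eq:problem}.
\end{proof}

\begin{remark}[Uniqueness of the Optimal Classifier]
Assumption~\ref{ass:unique} was used only for the one $w$ in the theorem. If $f$ is another optimal fair classifier, then equality holds throughout~\eqref{eq:opt}. The equality $L(f,\psi)=D(\psi)$ says that $f(X)$ minimizes $r_\psi(X,\cdot)$ almost surely, so $f(X)=h(X)$ almost surely.
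\end{remark}

\begin{remark}[The Linear Program Is Not Finite]\label{rem:finite}
Suppose that $|\calY|\geq2$ and $X$ is discrete. Since $p_1>0$, some atom $x_0$ has $g(x_0,1)>0$. Setting $w(y,1)=-r(x_0,y)/g(x_0,1)$ and all other weights to zero makes every class tie at $x_0$. So Assumption~\ref{ass:unique} fails on every finite input space.
\end{remark}

\subsection{Recovering Strong Duality via Random Perturbation}\label{sec:noise}

Ties can be removed by adding noise to the risk, as in \citet{denis} and \citet{xz}. Because our proof does not rely on strong duality, we can combine it with this device to deduce strong duality for every input distribution. Let $\OPT$ denote the infimum in~\eqref{eq:problem}. The proof of the following corollary is in Appendix~\ref{sec:omitted}.

\begin{corollary}[Strong Duality]\label{cor:noise}
Let $\xi$ be uniform on $[-\sigma,\sigma]^{\calY}$, $\sigma>0$, and independent of $(X,Z)$. The problem with input $(X,\xi)$ and pointwise risk $r(x,y)+\xi_y$ satisfies Assumption~\ref{ass:unique}. Its solution $\tilde h$ from Theorem~\ref{thm:main}, viewed as a randomized classifier on $\calX$, is fair and satisfies
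\[
  \max D\leq\OPT\leq R(\tilde h)\leq\max D+2\sigma.
\]
In particular, $\OPT=\max D$, whether or not the original problem has ties.
\end{corollary}

\section{Conclusion and Limitations}

The representation theorem for Bayes optimal fair classifiers follows from the concavity of the Lagrangian in its multipliers and the stability of a strict minimum over finitely many classes. Neither the number of classes nor the structure of the groups calls for a separate case, and neither does $\alpha=0$.

\paragraph{Ties and Estimation.}
When ties have positive probability, Corollary~\ref{cor:noise} gives fair classifiers with risk arbitrarily close to $\OPT$, but it does not construct an exactly optimal tie-breaking rule. We have also not revisited the sensitivity and sample complexity bounds of \citet{xz}, which are separate results.

\appendix

\section{Omitted Proofs for Section~\ref{sec:main}}\label{sec:omitted}

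\begin{proof}[Proof of Proposition~\ref{prop:exist}]
We must show that $D(\eta)=\E[\min_y r_\eta(X,y)]-\frac\alpha2\|\eta\|_1$ attains its maximum on $\Psi$. The offset $b_\eta=r_\eta-r$ is linear in $\eta$, and $|b_\eta|\leq B\|\eta\|_1$ with $B=1/\min_k p_k$. Hence $D$ is continuous. Moreover, $\E[b_\eta(X,y)]=0$ for every $y$, because $\E[g(X,k)]=p_k$ and $\sum_k\eta_{c,k}=0$.

Let $N$ be the subspace of those $d\in\Psi$ with $D(\eta+sd)=D(\eta)$ for all $\eta\in\Psi$ and $s\in\RR$, and let $N^\perp$ be its orthogonal complement in $\Psi$. It suffices to show that the closed set $\{\eta\in N^\perp:D(\eta)\geq D(0)\}$ is bounded. If it is not, it contains a sequence $\eta_n$ with $1\leq s_n:=\|\eta_n\|_1\to\infty$ and $\eta_n/s_n\to d\in N^\perp$, where $\|d\|_1=1$. The functions $\min_y r_{\eta_n}/s_n$ converge pointwise to $\min_y b_d$ and are dominated by $|\min_y r|+B$. Therefore
\[
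  0\leq\lim_{n\to\infty}\frac{D(\eta_n)}{s_n}=\E\Big[\min_y b_d(X,y)\Big]-\frac\alpha2.
\]
Each $b_d(X,y)$ has mean zero and is at least this minimum. So $\alpha=0$, and each $b_d(X,y)$ equals the minimum almost surely. Adding $sd$ to $\eta$ then shifts $r_\eta(X,y)$ by the same mean-zero amount for every $y$, which leaves $D$ unchanged. Thus $d\in N\cap N^\perp=\{0\}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
By independence, the perturbed problem has the same $g$. Given $w$ and $X$, a tie between classes $y\neq y'$ requires $\xi_y-\xi_{y'}$ to take one prescribed value, which has probability zero. So Assumption~\ref{ass:unique} holds.

Write $\tilde R$ and $\tilde D$ for the risk and dual objective of the perturbed problem. Proposition~\ref{prop:exist} and Theorem~\ref{thm:main} give a fair $\tilde h$, and $\tilde R(\tilde h)\leq\max\tilde D$ by~\eqref{eq:opt}. Since $|\xi_y|\leq\sigma$,
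\[
  \OPT\leq R(\tilde h)\leq\tilde R(\tilde h)+\sigma\leq\max\tilde D+\sigma\leq\max D+2\sigma.
\]
The last two inequalities in~\eqref{eq:opt} do not use Assumption~\ref{ass:unique}, and applied to the original problem they give $\max D\leq\OPT$. Letting $\sigma\to0$ completes the proof.
\end{proof}

\end{document}
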